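# Lower Bounds for Frank–Wolfe Self-Play via Simulation of Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Qin and You proved that Frank–Wolfe Self-Play (FWSP) converges in value for best-arm identification in Gaussian linear bandits. They left open its rate and the behavior of its iterates. Lower bounds for general matrix games do not apply directly, because every bilinear best-arm instance is a diagonal game. We show that FWSP can nevertheless reproduce fictitious play in any rational zero-sum game, move for move and with a constant slowdown. The simulation holds under every tie-breaking rule and from an open set of initial conditions containing the uniform one. Consequently, for every integer $k\ge2$ there is a fixed linear bandit on which the loss of the allocation and the duality gap are $\Theta(n^{-1/k})$. There is another on which neither the allocations nor their information matrices converge. The construction uses the off-diagonal part of the information matrix as a clock and a memory, which force the algorithm to pull arms in complete batches.

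## 1 Introduction

The cost of identifying the best of finitely many alternatives is governed by a zero-sum game (Chernoff 1959; Garivier and Kaufmann 2016). An experimenter chooses an allocation $p$ over the arms, a skeptic names a scenario $x$ in which the answer changes, and the experimenter earns the information $D(p,x)$. The best attainable information per sample is
$$F^*=\max_p\min_x D(p,x).$$
Liu, Qin and You (2025) let the skeptic choose a mixture $\mu$, with payoff $F(p,\mu)=\sum_x\mu_xD(p,x)$, and let both players take Frank–Wolfe steps. For best-arm identification (BAI) in linear bandits they prove $F(p_n,\mu_n)\to F^*$. In their continuous-time limit the duality gap decays at a speed corresponding to $1/n$. They ask for discrete-time rates, and for the behavior of the last iterate when equilibria are not unique.

There is reason to hope for good answers. FWSP reduces to fictitious play when $F$ is bilinear, and fictitious play can be very slow. But the only matrix games that arise in this way from linear BAI are diagonal, and on diagonal games a fixed tie-breaking order gives the rate $O(n^{-1/2})$. On all other instances $F$ has curvature, which only helps in the Lyapunov analysis.

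We show that the curvature can be programmed:

> *FWSP on linear bandits simulates fictitious play in every rational zero-sum game.*

### 1.1 Contributions

**A simulation theorem.** Take any run of fictitious play whose best responses win by a fixed margin. We construct a linear BAI instance on which every block of $d$ pulls carries out one step of that run, forever (Theorem 3). The instance is fixed, the start may be uniform, and ties may be broken arbitrarily.

**No universal polynomial rate.** For each $k\ge 2$ there is an instance with $F^*-\min_xD(p_n,x)=\Theta(n^{-1/k})$ (Corollary 1). No bound $O(n^{-\alpha})$ with a universal $\alpha>0$ holds for linear BAI, even with instance-dependent constants and the most favorable tie-breaking.

**No last-iterate convergence.** On another instance, the share of samples given to a fixed set of arms returns arbitrarily close to both $1/4$ and $3/4$ infinitely often (Corollary 2).

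### 1.2 Related Work

Fictitious play (Brown 1951; Robinson 1951) is the bilinear case of saddle-point Frank–Wolfe (Gidel, Jebara and Lacoste-Julien 2017). Daskalakis and Pan (2014) slow it down on identity matrices by adversarial tie-breaking. Their runs transfer to linear BAI through Example 1 below. The effect disappears on diagonal games under a fixed priority order (Abernethy, Lai and Wibisono 2021).

The closest results concern non-diagonal matrix games. Wang (2025) obtains the rate $t^{-1/3}$ without ties, and Abernethy, Lazarsfeld and Wibisono (2026) obtain $t^{-1/k}$ for every $k$. Moon (2026) gives games whose empirical strategies do not converge. We use these games as inputs. Our contribution is to realize their dynamics within linear BAI, which cannot express their payoff matrices.

On the positive side, Hough (2026) proves convergence of Frank–Wolfe for smooth monotone variational inequalities. Harks (2026) obtains $O(1/n)$ on polytopes under a coercivity condition.

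Two of our ingredients are classical. Hadamard sign patterns diagonalize information matrices in weighing designs (Hotelling 1944). Greedy cancellation of a running sum is the mechanism of herding (Welling 2009).

**Notation.** We write $e_z$ for coordinate vectors, $\mathbf 1$ for the all-ones vector, $\otimes$ for the tensor product and $\circ$ for the entrywise product.

**Organization.** Section 2 explains why a direct embedding fails, and Section 3 defines the two dynamics. Section 4 builds the instance. Section 5 proves the simulation theorem, and Section 6 derives the lower bounds. Section 7 contains the deferred proofs.

## 2 A Case Study on Bilinear Instances

Arm $j\in[K]$ has feature $a_j\in\mathbb R^d$ and reward law $\mathcal N(a_j^\top\theta,\sigma_j^2)$. The features span $\mathbb R^d$ and the best arm $I^*$ is unique. Every other arm $x$ is a scenario. Put $b_j=a_j/\sigma_j$, $\delta_x=a_{I^*}-a_x$ and $V_p=\sum_jp_jb_jb_j^\top$. For positive $p$,
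$$D(p,x)=\frac{(\delta_x^\top\theta)^2}{2\,\delta_x^\top V_p^{-1}\delta_x},\qquad
\frac{\partial D(p,x)}{\partial p_j}=\frac{(\delta_x^\top\theta)^2}{2}\left(\frac{b_j^\top V_p^{-1}\delta_x}{\delta_x^\top V_p^{-1}\delta_x}\right)^2. \tag{1}$$
On the boundary, $D(p,x)=0$ unless $\delta_x$ lies in the span of the sampled features.

**Example 1 (The identity game).** Take the arms $0,-e_1,\dots,-e_d$, unit variances and $\theta=\mathbf 1$. Then $F(p,\mu)=\frac12\sum_{x=1}^d\mu_xp_x$. The case $d=2$ is Example 3 of Liu, Qin and You.

**Proposition 1 (Bilinear instances are diagonal).** *Suppose $D(p,x)=\sum_jp_j\Gamma_{jx}$ on the simplex. After identical scenarios are merged, each row of $\Gamma$ has at most one nonzero entry.*

*Proof.* If $\Gamma_{jx}=D(e_j,x)>0$, then $\delta_x$ is parallel to $a_j$. Any two such $\delta_x$ are positive multiples of each other, since $\delta_x^\top\theta>0$. They therefore define the same alternative set. ∎

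A row of a general game must thus be represented by a *batch* of arms whose cross terms cancel. This creates two difficulties. The experimenter must finish a batch even if another row becomes better halfway through. The skeptic must keep answering the old state while the batch changes it.

We solve the first by recording the current row in cross terms that vanish only when the batch ends. We solve the second with two copies of each column, so that the skeptic reads one while the other is updated.

## 3 Problem Formulation

We study FWSP with known $\theta$, as in Theorem 1 of Liu, Qin and You. At step $n\ge1$ it chooses
$$j_n\in\arg\max_j\,\partial_{p_j}F(p_n,\mu_n),\qquad x_n\in\arg\min_xD(p_n,x),$$
and sets
$$p_{n+1}=\frac{np_n+e_{j_n}}{n+1},\qquad \mu_{n+1}=\frac{n\mu_n+e_{x_n}}{n+1}.$$
We start from an interior pair $(p_1,\mu_1)$, since a step at $n=0$ would have length one and erase the initial condition. All iterates are then interior.

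Define the loss, the duality gap and the Lyapunov function by
$$\begin{aligned}
\mathrm{Loss}_n&=F^*-\min_xD(p_n,x),\\
\mathrm{Gap}_n&=\max_pF(p,\mu_n)-\min_xD(p_n,x),\\
\mathcal V_n&=\max_j\partial_{p_j}F(p_n,\mu_n)-\min_xD(p_n,x).
\end{aligned}$$
Weak duality, concavity and homogeneity in $p$ give
$$0\le \mathrm{Loss}_n\le\mathrm{Gap}_n\le\mathcal V_n. \tag{2}$$

Let $G\in[-1,1]^{r\times q}$ be a zero-sum game with value $v$. Fictitious play from initial scores $U_0\in\mathbb R^r$ and $L_0\in\mathbb R^q$ is the recursion
$$i_t\in\arg\max_i U_t(i),\quad c_t\in\arg\min_c L_t(c),\qquad U_{t+1}=U_t+Ge_{c_t},\quad L_{t+1}=L_t+G^\top e_{i_t}.$$
We write $\bar x_t,\bar y_t$ for the empirical distributions of the first $t$ rows and columns.

**Definition 1 (Strict run).** A run is *strict* if, for some $m\in(0,1]$ and all $t$, $i\ne i_t$ and $c\ne c_t$,
$$U_t(i_t)\ge U_t(i)+m,\qquad L_t(c_t)\le L_t(c)-m.$$

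With rational data all scores lie on a lattice, so a run without ties is strict. A run that uses a fixed priority order becomes strict after small offsets are added to the initial scores, as in Wang (2025).

We use two known results.

**Theorem 1 (Robinson 1951).** *Along every run, $\max U_t/t\to v$ and $\min L_t/t\to v$.*

Robinson's normalization of the initial scores is met by adding a constant to $U_0$.

**Theorem 2 (Abernethy, Lazarsfeld and Wibisono 2026, Theorem 1.1).** *For each integer $k\ge2$ there is a rational skew-symmetric game with a designated action such that the following holds. If both players start from zero scores and first play that action, they have the same unique best response at every later time. The duality gap of their empirical strategies is $\Theta(t^{-1/k})$.*

## 4 A Linear Bandit for a Given Game

Fix a strict run. Let $Q\ge2q+1$ be a power of two. Let $Z$ be a set of $Q$ labels that contains a label $\star$ and the *game labels* $(c,1),(c,2)$ for $c\in[q]$. Let $h_1,\dots,h_Q\in\{\pm1\}^Z$ be the rows of a Hadamard matrix, so $\sum_sh_sh_s^\top=QI$. After adding a constant to $L_0$, we may assume that its entries exceed $Q$.

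There are five parameters: an even integer $\ell\ge24$, an angle $\eta$, a stiffness $T$, a payoff scale $\varepsilon$ and a tolerance $\zeta$. They are chosen in this order. Given the earlier ones, $\ell$ and $T$ are sufficiently large, and $\eta,\varepsilon,\zeta>0$ are sufficiently small.

Put $d=Q\ell$ and $E=\mathbf 1^\perp\subset\mathbb R^\ell$, and identify
$$\mathbb R^d=\mathbb R^Z\oplus(\mathbb R^Z\otimes E).$$

### 4.1 The Clock and the Memory Plane

Define vectors in $E$ by
$$g_u=e_u-\mathbf 1/\ell,\qquad \bar g_k=g_1+\dots+g_k,\qquad \gamma=\ell^{-2}\bigl(u-\tfrac{\ell+1}2\bigr)_{u\in[\ell]},$$
$$\xi_1=(1,-2,1,0,\dots,0),\qquad \xi_2=(0,0,0,1,-2,2,-2,\dots,2,-2,1).$$
Let $\Pi=\mathrm{span}(\xi_1,\xi_2)$. Let $R_i$ rotate $\Pi$ by the angle $i\eta$ and fix its orthogonal complement. Let $\mathcal A$ be the space of vectors in $E$ that are affine on $\{1,2,3\}$ and affine on $\{4,\dots,\ell\}$.

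**Lemma 1 (Memory).** *We have $\mathcal A\perp\Pi$. If $i\ne i'$ and $u\notin\{1,4\}$, then*
$$\langle R_{i}g_u,R_{i'}\bar g_{u-1}\rangle>\langle g_u,\bar g_{u-1}\rangle .$$

*Proof.* The partial sums $\langle\xi_1,\bar g_k\rangle$, $k\in[\ell]$, are $1,-1,0,\dots,0$. Those of $\xi_2$ are $0,0,0,1,-1,\dots,1,-1,0$. Each sequence ends in zero and has sum zero. Summation by parts gives the first claim.

The vectors $\xi_1,\xi_2$ are orthogonal. For $u\notin\{1,4\}$, the listed sums show that the projections of $g_u$ and $\bar g_{u-1}$ on $\Pi$ are nonzero and point in opposite directions. Rotating one relative to the other strictly increases their inner product. ∎

### 4.2 Working Vectors

A batch will have $\ell$ rounds of $Q$ pulls. The rounds in $\mathcal J=\{5,\dots,\ell/2+4\}$ update the second copy of the columns, and the other rounds update the first. Four pulses move the skeptic between the copies:
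$$\pi_{\ell/2-1}=-(Q-1),\quad\pi_{\ell/2}=Q,\quad\pi_{\ell-1}=Q-1,\quad\pi_\ell=-Q,$$
with $\pi_u=0$ otherwise. For row $i$ and round $u$, define $\rho^i(u)\in\mathbb R^Z$ by
$$\rho^i_{(c,1)}(u)=G_{ic}\mathbb 1\{u\notin\mathcal J\}+d\pi_u,\qquad
\rho^i_{(c,2)}(u)=G_{ic}\mathbb 1\{u\in\mathcal J\}-d\pi_u,\qquad \rho^i_\star(u)=U_0(i),$$
and by zero at any remaining label. Let $y^i_z\in\mathbb R^\ell$ have entries $y^i_z(u)=\sqrt{1+\varepsilon\rho^i_z(u)}$.

For $u\in[\ell]$ and $s\in[Q]$, the *working vector* $b^i_{u,s}=(\beta,f)$ is given by
$$\beta_z=h_s(z)\,y^i_z(u),\qquad f=\sum_{z\in Z}h_s(z)\,e_z\otimes R_i\Bigl(e_u-\frac{y^i_z}{\mathbf 1^\top y^i_z}\Bigr).$$
Let $\mathcal B_i$ be the set of the $d$ working vectors of row $i$. Hadamard orthogonality and the identity $\sum_uy(u)(e_u-y/\mathbf 1^\top y)=0$ give
$$\sum_{s}\beta\beta^\top=Q\,\mathrm{diag}\bigl(\mathbf 1+\varepsilon\rho^i(u)\bigr),\qquad\sum_{u,s}f\beta^\top=0. \tag{3}$$
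At $\varepsilon=0$ we have $b^i_{u,s}=(h_s,\,h_s\otimes R_ig_u)$ and $\sum_{u,s}ff^\top=QI$.

### 4.3 The Instance

Let $K=rd+(d-Q)+4q+1$. Two more families of vectors will never be pulled and act only through their initial weight $1/K$.

The *offset vectors* load the initial column scores. They are $\sqrt{K\varepsilon o_z}\,e_z$ for game labels $z$, where
$$o_{(c,1)}=\tfrac d2(L_0(c)-Q),\qquad o_{(c,2)}=\tfrac d2(L_0(c)+Q).$$
We put $o_z=0$ for the other labels.

The *anchor vectors* set the clock as if four rounds of the first batch had been played. With sums over the vectors $b^{i_0}_{u,s}$, $u\le4$, let
$$\hat C=Q(I\otimes\gamma)+\sum f\beta^\top,\qquad\hat W=QT\,I+\sum ff^\top .$$
The anchor vectors are $\sqrt K\,(\hat C^\top\hat W^{-1/2}e,\ \hat W^{1/2}e)$, where $e$ ranges over an orthonormal basis of $\mathbb R^Z\otimes E$. With weight $1/K$ each, they contribute
$$\begin{pmatrix}\hat C^\top\hat W^{-1}\hat C&\hat C^\top\\ \hat C&\hat W\end{pmatrix}$$
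to the information matrix.

The bandit has the following $K$ arms.

| Arm | Feature | Standard deviation |
|---|---|---|
| best arm | $e_\star$ | $1/\zeta$ |
| one challenger per game label $z$ | $e_\star-e_z$ | $1/\zeta$ |
| one arm per working, offset or anchor vector $b$ | $\zeta b$ | $\zeta$ |

The parameter is
$$\theta=\theta_\star e_\star+\sum_{z\text{ game label}}e_z,\qquad \theta_\star=\Bigl(\frac d2\cdot\frac{K-1}{K-1-2q}\Bigr)^{1/2}\ge2 .$$
For small $\zeta$ the first arm is uniquely best. We identify each arm in the last line of the table with its vector $b$, which equals its feature divided by its standard deviation.

## 5 Simulation Analysis

**Theorem 3 (Simulation).** *For every strict run of fictitious play, the parameters can be chosen so that the following holds for all $(p_1,\mu_1)$ in a neighborhood of the uniform pair and all tie-breaking rules.*

*After fewer than $d$ pulls from $\mathcal B_{i_0}$, FWSP pulls each arm of $\mathcal B_{i_1}$ once, then each arm of $\mathcal B_{i_2}$ once, and so on. Moreover, let $\kappa=\varepsilon d/4$, let $t=\lfloor n/d\rfloor\ge1$, and let $x(c)$ be the challenger with label $(c,1)$. Then, with constants depending on the instance,*
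$$\begin{aligned}
nD(p_n,x(c))&=n/2+\kappa L_t(c)+O(1),\\
n\,\mathrm{Loss}_n&=\kappa\,(tv-\min L_t)+O(1),\\
n\,\mathcal V_n&=\kappa\,(\max U_t-\min L_t)+O(1),\\
n\,(F(p_n,\mu_n)-F^*)&=\kappa t\,(\bar x_t^\top G\bar y_t-v)+O(1).
\end{aligned}$$

We first treat the limit $\zeta\to0$. There we show that the intended choices win by a margin independent of $n$. We then use this margin to pass to the actual instance.

### 5.1 The Ideal Process

The state is a pair $(V,M)$. Initially, $V=K^{-1}\sum bb^\top$, summed over the working, offset and anchor vectors. The vector $M\in\mathbb R^Z$ initially equals $1/(K-1)$ at game labels, $d/2$ at $\star$, and zero elsewhere. Pulling $b$ adds $bb^\top$ to $V$, and choosing a game label $z$ adds one to $M_z$. Define
$$D_z=\frac1{e_z^\top V^{-1}e_z},\qquad S(b)=\sum_{z\in Z}M_z\bigl(D_z\,b^\top V^{-1}e_z\bigr)^2 .$$
At step $n$ we have $n\le\|M\|_1\le n+d/2$.

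**Definition 2 (Regular history).** Divide the steps into batches $t=0,1,\dots$ with rounds $u=1,\dots,\ell$ of $Q$ steps each. Batch $0$ starts at round $5$. At a step in round $u$ of batch $t$:

- A vector $b^{i_t}_{u,s}$ is *due* if it has not yet been pulled in this round.
- If $u\in\{1,4\}$, its *rivals* are the vectors $b^i_{u,s}$ with $i\neq i_t$.
- The *due label* $z^*$ is $(c_t,1)$ if $u\le\ell/2$, and $(c_{t+1},2)$ otherwise.

A history is *regular* if every pulled vector was due, every chosen label was a game label, and the due label was chosen at every step $n\ge n_0$.

The integer $n_0$ will depend only on the game data $(G,U_0,L_0,m)$. In this subsection and in Section 7, constants in $O(\cdot)$ depend only on those data. Constants in $O_\ell(\cdot)$ may also depend on $\ell$, and those in $O_T(\cdot)$ on $\ell,\eta,T$. None depends on $n$, $\varepsilon$ or the history.

The next four lemmas concern step $n$, in round $u$ of batch $t$, after a regular history. We hold the history fixed and regard $D_z$ and $S$ as functions of $\varepsilon$. A prime on such a function denotes its derivative at $\varepsilon=0$. Put
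$$\Lambda=o+\frac1K\sum_{\text{working vectors}}\rho+\sum_{\text{past pulls}}\rho,$$
where $b^i_{u,s}$ contributes $\rho^i(u)$.

**Lemma 2 (Encoded scores).**

1. *We have $\Lambda=O(n+d)$ and $\Lambda_{(c,l)}=\frac d2L_t(c)+O(d)$. For game labels $z\ne z^*$, we have $\Lambda_z-\Lambda_{z^*}\ge md/2-O(1)$.*
2. *For every row $i$ and round $j$, $M^\top\rho^i(j)=\frac d2U_t(i)+O_\ell(1)$. If $j=u\le4$, the error is $O(1)$.*

**Lemma 3 (Uniform expansions).** *For small $\varepsilon\ge0$,*
$$D_z=n+\varepsilon\Lambda_z+Y_z(\varepsilon),\qquad S(b^i_{j,s})=\|M\|_1+\varepsilon M^\top\rho^i(j)+X^i_{j,s}(\varepsilon),$$
*where $X$, $Y$ and their first two derivatives are $O_T(1)$. Also $1/D_z=O(1/n)$, and offset and anchor vectors have score at most $\|M\|_1/4$.*

At order zero, the clock and the memory decide which batch and round come next, except in rounds $1$ and $4$.

**Lemma 4 (Order zero).** *Let $\varepsilon=0$. Then $D_z$ does not depend on $z$. The due vectors and their rivals share a score $S_0\ge\frac34\|M\|_1$. Every other working vector has score at most $S_0-\nu_0$, where $\nu_0>0$ is independent of $n$ and the history.*

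At order one, the game resolves the remaining comparisons. The constants in the next lemma do not depend on $\ell$.

**Lemma 5 (Order one).** *We have $D_z'=\Lambda_z+O(1+d/n^2)$. If $b^i_{u,s}$ is a rival, then*
$$S(b^i_{u,s})'-S(b^{i_t}_{u,s})'=M^\top\bigl(\rho^i(u)-\rho^{i_t}(u)\bigr)+O(1).$$

**Proposition 2 (Uniform margins).** *There are $n_0,\ell,\eta,T,\varepsilon$ and $\nu>0$ such that, after every regular history:*

1. *every due vector has score at least $n/2$, and every other vector scores at least $\nu$ less than some due vector;*
2. *if $n\ge n_0$, then $D_{z}\ge D_{z^*}+\nu$ for all game labels $z\ne z^*$;*
3. *$D_\star\ge D_z/2$ for all $z$.*

*Proof.* Lemmas 2 and 5 give $D_z'-D_{z^*}'\ge md/2-O(1+d/n^2)$ for game labels $z\ne z^*$. This estimate does not involve $M$, so its constants do not involve $n_0$. Choose $n_0$ so that the right side is at least $md/4-O(1)$ for $n\ge n_0$.

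The same lemmas and strictness give $S(b^{i_t}_{u,s})'-S(b^i_{u,s})'\ge md/2-O(1)$ for every rival. Choose $\ell$ so that both lower bounds exceed $1$, and then fix $\eta$ and $T$. Both differences vanish at $\varepsilon=0$ by Lemma 4, and their second derivatives are $O_T(1)$ by Lemma 3. Hence both are at least $\varepsilon/2$ for small $\varepsilon$, uniformly in $n$.

Now let $b^i_{j,s}$ be neither due nor a rival. Since $U_t(i)\le U_t(i_t)$, Lemma 2 gives $M^\top\rho^i(j)-M^\top\rho^{i_t}(u)\le O_\ell(1)$. By Lemmas 3 and 4, this vector scores at least $\nu_0-O_T(\varepsilon)$ less than a due vector.

Finally, due vectors score at least $(\frac34-O_T(\varepsilon))\|M\|_1\ge\|M\|_1/2$. They therefore beat offset and anchor vectors by at least $1/4$. Lemmas 2–4 also give $D_\star/D_z=1+O_T(\varepsilon)$. ∎

### 5.2 Proof of the Main Result, Theorem 3

Fix the parameters of Proposition 2. Constants may now depend on all of them, but not on $n$ or $\zeta$. Let $(p_1,\mu_1)$ be within $\zeta$ of the uniform pair. We show by induction that FWSP produces a regular history, where choosing a challenger means choosing its label.

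Suppose the history before step $n$ is regular. By (3), each complete batch adds a positive definite matrix to $V$, and so do the initial working weights. Hence $V/n$ stays in a compact set of positive definite matrices. The actual information matrix is $nV_{p_n}=V+O(\zeta)$. Since (1) is smooth on that compact set, we have the following estimates.

- A challenger with label $z$ has $\delta_x=e_z$ and $\delta_x^\top\theta=1$. Thus $2nD(p_n,x)=D_z+O(\zeta)$. Its gradient differs from the ideal one by $O(\zeta/n)$, and its weight is $n\mu_{n,x}=M_z+O(\zeta)$.
- Every other scenario has $\delta_x=e_\star+O(\zeta)$, so $2nD(p_n,x)=\theta_\star^2D_\star+O(\zeta n)$. The total weight of these scenarios in $n\mu_n$, multiplied by $\theta_\star^2$, is $M_\star+O(\zeta)$.

Consequently, the arm $j$ of a vector $b$ satisfies
$$2n\,\partial_{p_j}F(p_n,\mu_n)=S(b)+O(\zeta).$$
For the best arm and the challengers, the left side is $O(\zeta^2n)$. For small $\zeta$, Proposition 2 now forces the experimenter to pull a due vector. Since $\theta_\star^2\ge4$ and $1/D_z=O(1/n)$, it also forces the skeptic to choose a challenger. This challenger is the due one when $n\ge n_0$. The induction is complete.

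The batch index differs from $\lfloor n/d\rfloor$ by at most one. Lemmas 2 and 3 give $nD(p_n,x)=n/2+\kappa L_t(c)+O(1)$ for both challengers of column $c$, and
$$n\min_xD(p_n,x)=\tfrac n2+\kappa\min L_t+O(1),\qquad n\max_j\partial_{p_j}F(p_n,\mu_n)=\tfrac n2+\kappa\max U_t+O(1).$$
By (2), $nF^*$ lies between these two quantities. Theorem 1 then gives $F^*=\frac12+\kappa v/d$, and the formulas for $\mathrm{Loss}_n$ and $\mathcal V_n$ follow.

Finally, $\mu_n$ puts mass $\bar y_t(c)+O(1/n)$ on the two challengers of column $c$ together. It puts mass $O(1/n)$ on the scenarios that are not challengers. Averaging the payoffs gives the last formula. ∎

**Remark 1 (Unit variances).** Unequal variances are needed only for the uniform start. For unit variances, use the arms $0$, $-\zeta e_\star$, and one of $\pm b$ for each working, offset and anchor vector $b$.

Working and anchor vectors have nonzero components in $\mathbb R^Z\otimes E$. Adding a large generic vector of that space to $\theta$ makes all their values $|b^\top\theta|$ large. Choose each sign so that the mean is negative, which makes $0$ the best arm. The offset arms now supply the game scenarios, and $-\zeta e_\star$ supplies the scenario $\star$. The remaining scenarios are never chosen, by (1) and the bounds on $V/n$.

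Give each vector $b$ initial weight near $1/K$. Put $\mu_1$ near the distribution with mass $1/(K-1)$ on each game scenario and the rest on $\star$. The same induction proves Theorem 3 for this open set of initial conditions.

## 6 Lower Bounds

**Corollary 1 (Arbitrarily slow polynomial rates).** *For every integer $k\ge2$ there is a Gaussian linear BAI instance such that, from every initial pair near the uniform one and under every tie-breaking rule,*
$$\mathrm{Loss}_n,\ \mathrm{Gap}_n,\ \mathcal V_n=\Theta(n^{-1/k}).$$

*Proof.* Scale the game of Theorem 2 into $[-1,1]$, and take as $U_0,L_0$ the scores after the designated first move. The run is strict because the data are rational and there are no ties. Skew-symmetry gives $v=0$ and $L_t=-U_t$, so $-\min L_t=\max U_t=\Theta(t^{1-1/k})$. Apply Theorem 3 and (2). ∎

**Remark 2 (Cost in samples).** On this instance, the collected information $n\min_xD(p_n,x)$ first reaches $\log(1/\delta)$ at
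$$n=\frac{\log(1/\delta)}{F^*}+\Theta\bigl(\log^{1-1/k}(1/\delta)\bigr).$$
Rounding an optimal allocation needs only $O(1)$ samples beyond the first term.

**Remark 3 (The played value is not a certificate).** In the same runs $\bar x_t=\bar y_t$, so Theorem 3 gives $F(p_n,\mu_n)-F^*=O(1/n)$. Our lower bound therefore concerns the quality of the allocation and not the played value. The played value can approach $F^*$ much faster than the allocation becomes optimal.

**Corollary 2 (Nonconvergent allocations).** *There are a Gaussian linear BAI instance and a set $\mathcal B$ of its arms such that, from every initial pair near the uniform one and under every tie-breaking rule,*
$$\liminf_n\sum_{j\in\mathcal B}p_{n,j}\le\tfrac14,\qquad\limsup_n\sum_{j\in\mathcal B}p_{n,j}\ge\tfrac34 .$$
*The information matrices $V_{p_n}$ do not converge either.*

*Proof.* Take the game of Moon (2026),
$$G=\begin{pmatrix}1&0&1/4\\0&1&1/4\end{pmatrix},$$
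with $U_0=(\frac18,0)$ and $L_0=(0,\frac1{12},\frac16)$. The run is strict with $m=1/12$. For completeness, we verify the oscillation that Moon describes.

Suppose $\liminf\bar x_t(1)>1/4$. Then column $1$ is eventually never played, so $U_t(2)-U_t(1)$ is eventually nondecreasing and the chosen row is eventually constant. It cannot be row $2$, by our supposition. If it is row $1$, then column $2$ is eventually always played and $U_t(2)-U_t(1)\to\infty$, a contradiction. Thus $\liminf\bar x_t(1)\le1/4$. The same argument for row $2$ gives $\limsup\bar x_t(1)\ge3/4$.

By Theorem 3, the mass of $\mathcal B=\mathcal B_1$ is $\bar x_t(1)+o(1)$, and $D(p_n,x(1))=\frac12+\frac\varepsilon4\bar x_t(1)+o(1)$. This payoff is a continuous function of $V_{p_n}$, which stays in a compact set of positive definite matrices. Hence $V_{p_n}$ has no limit. ∎

## 7 Proofs

**Proof of Lemma 2.** Let $\chi=-Q/2+\sum_{\text{past pulls}}\pi_u$. In each batch, $\chi$ starts at $-Q/2$ and falls by $Q(Q-1)$ in round $\ell/2-1$. It then rises by $Q$ per pull, and reaches $Q/2$ only after the last pull of round $\ell/2$. The second half is the mirror image. So at decision times, $\chi\le-Q/2$ if $u\le\ell/2$ and $\chi\ge Q/2$ otherwise.

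A complete batch of row $i$ adds $\frac d2G_{ic}$ to both $\Lambda_{(c,1)}$ and $\Lambda_{(c,2)}$. Hence
$$\begin{aligned}
\Lambda_{(c,1)}&=\tfrac d2\bigl(L_t(c)+\vartheta_1G_{i_tc}\bigr)+d\chi+O(1),\\
\Lambda_{(c,2)}&=\tfrac d2\bigl(L_t(c)+\vartheta_2G_{i_tc}\bigr)-d\chi+O(1),
\end{aligned}$$
for some $\vartheta_1,\vartheta_2\in[0,1]$ independent of $c$. Four rounds contribute only $O(1)$ to the terms involving $G$. We may therefore take $\vartheta_1=0$ in the first half of the batch and $\vartheta_2=1$ in the second.

Strictness separates $z^*$ from the other labels of its copy by $md/2-O(1)$. The term in $\chi$ separates it from the other copy by at least $dQ-d/2-O(1)$. The size bounds follow from the display and from $\Lambda_\star=O(n)$.

Regularity gives
$$M_{(c,l)}=\tfrac d2\,\#\{\tau<t:c_\tau=c\}+O(d),$$
and the error is $O(1)$ when $l=1$ and $u\le4$. Also $M_\star\rho^i_\star=\frac d2U_0(i)$. The pulses contribute $d\pi_j\sum_c(M_{(c,1)}-M_{(c,2)})=O(d^2)$ to $M^\top\rho^i(j)$. For $j\le4$ we have $\pi_j=0$ and $j\notin\mathcal J$. Part 2 follows. ∎

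**Proof of Lemma 3.** Write
$$V=\begin{pmatrix}A&C^\top\\C&W\end{pmatrix},\qquad H=A-C^\top W^{-1}C,\qquad\omega=T+t+r/K.$$
For $b=(\beta,f)$, put $\tilde\beta=\beta-C^\top W^{-1}f$. Block inversion gives
$$D_z=\min\{\psi^\top H\psi:\psi(z)=1\},\qquad S(b)=\sum_zM_z(\tilde\beta^\top\psi_z)^2, \tag{4}$$
where $\psi_z=H^{-1}e_z/(H^{-1})_{zz}$ is the minimizer.

By (3), $C=Q(I\otimes\gamma)+\sum f\beta^\top$. The sum runs over the pulls of the current batch, including the four skipped rounds when $t=0$. Thus $C$ and its first two derivatives are $O_\ell(1)$. For small $\varepsilon$ we have $W\succeq\omega I$, and the first two derivatives of $W$ are $O_\ell(\omega)$. Therefore
$$W^{-1}C,\ \ C^\top W^{-1}C\ \text{ and their first two derivatives are }O_\ell(1/\omega). \tag{5}$$

Let $\Xi=\hat C^\top\hat W^{-1}\hat C-C^\top W^{-1}C$. By the same argument, $\Xi$ and its first two derivatives are $O_\ell(1/T)$. Take $T$ so large that their norms are at most $1/6$. With $\lambda_0=rd/K\in[\frac13,1]$, identity (3) gives
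$$H=(\lambda_0+n-1)I+\varepsilon\,\mathrm{diag}(\Lambda)+N+\Xi, \tag{6}$$
where $N$ is the off-diagonal part of $\sum\beta\beta^\top$ over the pulls of the current round.

Assume $\varepsilon|\rho^i_z(j)|\le1/4$ for all $i,z,j$. The initial working weights and the completed rounds contribute at least $\frac34\max\{\frac13,n-Q\}I$ to $H-\Xi$. All other contributions are positive semidefinite. Hence
$$H\succeq\tfrac14\max\{\tfrac13,n-Q\}\,I,$$
which gives $1/D_z=O(1/n)$.

Outside coordinate $z$, the vector $\psi_z$ equals $-(H_{-z,-z})^{-1}H_{-z,z}$. The off-diagonal entries of $H$ are $O(1)$, so
$$\psi_z=e_z+O(1/n). \tag{7}$$
The first two derivatives of those entries are $O_T(1)$, and those of the diagonal entries are $O_T(n)$. Thus the first two derivatives of $\psi_z$ are $O_T(1/n)$. The expansion of $D_z=H_{zz}+\sum_{z'\ne z}H_{zz'}\psi_z(z')$ follows.

Since $n\le\omega d$, these estimates and (5) show that, for a working vector, $\tilde\beta^\top\psi_z-\beta_z$ and its first two derivatives are $O_T(1/n)$. Now use (4), $\|M\|_1=O_\ell(n)$ and $\beta_z^2=1+\varepsilon\rho^i_z(j)$ to obtain the expansion of $S$.

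For an anchor vector, (5) gives $\tilde\beta=O_\ell(T^{-1/2})$. For an offset vector, $\tilde\beta=O_\ell(\sqrt\varepsilon)$. The bound on their scores follows from (4) and (7). ∎

**Proof of Lemma 4.** At $\varepsilon=0$, identify $\mathbb R^d$ with $\mathbb R^Z\otimes(\mathbb R\oplus E)$. Then
$$V=\sum_sh_sh_s^\top\otimes\begin{pmatrix}\alpha_s&P_s^\top\\P_s&W_s\end{pmatrix}.$$
Let $k_s=u$ if $b^{i_t}_{u,s}$ has been pulled in this round, and $k_s=u-1$ otherwise. With $R=R_{i_t}$, the blocks are
$$P_s=\gamma+R\bar g_{k_s},\qquad W_s=\omega I+R\Bigl(\sum_{j\le k_s}g_jg_j^\top\Bigr)R^\top,\qquad\alpha_s=\ell t+k_s-4+\alpha.$$
Here $\alpha=\ell r/K+O_\ell(1/T)\le1$ does not depend on $s$.

Let $\lambda_s=\alpha_s-P_s^\top W_s^{-1}P_s$, which is positive because $V$ is positive definite. Then $H^{-1}=Q^{-2}\sum_sh_sh_s^\top/\lambda_s$ has constant diagonal, so $D_z$ does not depend on $z$. If $\bar\lambda$ is the harmonic mean of $\lambda_1,\dots,\lambda_Q$, then (4) gives
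$$S(b^i_{j,s})=\|M\|_1\,(\bar\lambda/\lambda_s)^2\bigl(1-\langle R_ig_j,W_s^{-1}P_s\rangle\bigr)^2. \tag{8}$$

The block of $s$ depends only on $k_s$, so all due vectors have the same score $S_0$. Write $\lambda_-$ and $\lambda_+$ for the values of $\lambda_s$ when $k_s=u-1$ and $k_s=u$. Then $\lambda_+-\lambda_-=1+O_\ell(1/\omega)$, so $\bar\lambda\ge\lambda_-$ for large $T$. Also
$$W_s^{-1}P_s=P_s/\omega+O_\ell(\omega^{-2}). \tag{9}$$
These facts give $S_0\ge\frac34\|M\|_1$ for large $T$.

*Rivals.* Here $k_s\in\{0,3\}$. By Lemma 1, every $R_i$ fixes $\mathcal A$ pointwise. Since $\gamma,\bar g_3\in\mathcal A$, we have $P_s\in\mathcal A$. The map $w\mapsto\sum_{j\le3}w_jg_j$ preserves $\mathcal A$, so $W_s$ does too, and $W_s^{-1}P_s\in\mathcal A$. Therefore
$$\tilde\beta=h_s\bigl(1-\langle g_u,W_s^{-1}P_s\rangle\bigr)\quad\text{for the due vector and all its rivals.} \tag{10}$$
In particular, their scores agree exactly.

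*Other working vectors.* Put
$$\Phi=\langle R_ig_j,P_s\rangle=\gamma_j+\mathbb 1\{j\le k_s\}-k_s/\ell+O_\ell(\eta).$$
For a due vector its exact value is $\Phi_0=\gamma_u-(u-1)/\ell$. By (8) and (9),
$$\frac12\log\frac{S_0}{S(b^i_{j,s})}=\log\frac{\lambda_s}{\lambda_-}+\frac{\Phi-\Phi_0}{\omega}+O_\ell(\omega^{-2}). \tag{11}$$
The entries of $\gamma$ increase by $\ell^{-2}$ at each step and span less than $1/\ell$. There are three cases.

- If $k_s=u-1$ and $j\ne u$, then $\Phi-\Phi_0\ge\ell^{-2}-O_\ell(\eta)$.
- If $k_s=u-1$ and $j=u$, then $i\ne i_t$ and $u\notin\{1,4\}$. Lemma 1 bounds $\Phi-\Phi_0$ below by a positive number independent of $T$ and the history.
- If $k_s=u$, then $\Phi-\Phi_0\ge\ell^{-2}-1/\ell-O_\ell(\eta)$. The term $-1/\ell$ is compensated by the logarithm. Indeed $\lambda_+\le\ell(t+1)$, so for large $T$,
$$\log\frac{\lambda_+}{\lambda_-}\ge\frac{\lambda_+-\lambda_-}{\lambda_+}\ge\frac{\omega-O_\ell(1)}{\omega\,\ell(t+1)}\ge\frac1{\ell\omega}.$$

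Choose $\eta$ small and then $T$ large. In every case (11) is then at least $a/\omega$, for a constant $a>0$. Since $S_0\ge3n/4$ and $\omega\le(T+2)n$,
$$S_0-S(b^i_{j,s})\ge\tfrac34n\bigl(1-e^{-2a/((T+2)n)}\bigr)\ge\tfrac34\bigl(1-e^{-2a/(T+2)}\bigr)=:\nu_0.\qquad∎$$

**Proof of Lemma 5.** Differentiating the minimum in (4) gives $D_z'=\psi_z^\top H'\psi_z$. By (6), $H'=\mathrm{diag}(\Lambda)+N'+\Xi'$. The matrix $N'$ has zero diagonal and entries $O(\|\rho^{i_t}(u)\|_\infty)$. Using $\psi_z(z)=1$ and (7),
$$D_z'=\Lambda_z+O\bigl(\|\Lambda\|_\infty/n^2\bigr)+O\bigl(\|\rho^{i_t}(u)\|_\infty/n\bigr)+O(1).$$
We have $\Lambda=O(n+d)$. The vector $\rho^{i_t}(u)$ is $O(1)$ except in pulse rounds. There it is $O(d)$, and $n\ge Q(\ell/2-6)\ge d/4$. This proves the first claim.

Rivals occur only when $t\ge1$. Then $n\ge d/2$, so $\|M\|_1=O(n)$. Also $1/(\ell\omega)=O(1/n)$.

By (10), the rival and the due vector have the same $\tilde\beta$ at $\varepsilon=0$. Since $u\le4$, we have $\Phi_0=O(1/\ell)$. Thus (7) and (9) give, for large $T$,
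$$\tilde\beta^\top\psi_z=h_s(z)+O(1/n). \tag{12}$$

Let $\Delta$ denote a quantity for the rival minus the same quantity for the due vector. When we differentiate (4), the terms containing $\psi_z'$ cancel, and
$$\Delta S'=2\sum_zM_z\,(\tilde\beta^\top\psi_z)\,\bigl((\Delta\tilde\beta')^\top\psi_z\bigr), \tag{13}$$
where
$$\Delta\tilde\beta'=\tfrac12h_s\circ\Delta\rho(u)-(C^\top W^{-1})'\,\Delta f-C^\top W^{-1}\Delta f'. \tag{14}$$
We show that the last two terms of (14) are $O(1/(\ell\omega))$.

At $\varepsilon=0$ we have $\Delta f=O_\ell(\eta)$. By (5), the first of these terms is $O_\ell(\eta/\omega)$. This is $O(1/(\ell\omega))$ for small $\eta$.

For the second, the derivative of $y^i_z/\mathbf 1^\top y^i_z$ has entries
$$\frac1{2\ell}\Bigl(\rho^i_z(j)-\frac1\ell\sum_{j'}\rho^i_z(j')\Bigr).$$
The pulses are the same for all rows and cancel in the difference. So the entries of $\Delta f'$ are $O(1/\ell)+O_\ell(\eta)=O(1/\ell)$. Moreover,
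$$W^{-1}C=Q^{-1}\sum_{s'}h_{s'}h_{s'}^\top\otimes W_{s'}^{-1}P_{s'}.$$
Every $k_{s'}$ is at most $4$, so $\|P_{s'}\|_1\le9+O_\ell(\eta)$. By (9), the columns of $W^{-1}C$ have $1$-norm $O(1/\omega)$ for large $T$. The second term is therefore $O(1/(\ell\omega))$ as well.

Since $\Delta\rho(u)=O(1)$, estimates (7) and (14) give
$$(\Delta\tilde\beta')^\top\psi_z=\tfrac12h_s(z)\,\Delta\rho_z(u)+O(1/n).$$
Substituting this and (12) into (13) yields $\Delta S'=M^\top\Delta\rho(u)+O(1)$. ∎

## 8 Conclusion

For BAI in linear bandits, the convergence theorem of Liu, Qin and You cannot be strengthened to a polynomial bound on the loss with a universal exponent. Nor can it be strengthened to convergence of the allocations. Both limits hold for every tie-breaking rule. They are unrelated to nonsmoothness at the boundary, since the information matrices in our runs stay uniformly positive definite.

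The instances are specially designed. Their dimension depends on the size and margin of the simulated game, and we have not optimized the constants. It remains open how slow FWSP can be in a given dimension without adversarial ties, and how slowly the played value $F(p_n,\mu_n)$ can converge. Our argument also does not cover the posterior-sampling variant, whose noise would disturb the clock.
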